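# The Number of Bits That Preserves the Error Probability in Testing a Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

> A statistician sees the output of a binary symmetric channel of length $n$ and tests two values of its crossover probability, both in $(0,1/2)$. A helper who sees the input sends one of $N$ messages. How large must $N$ be to preserve the error probability itself, and not only its exponent? We consider randomized Neyman–Pearson tests whose level is fixed or decays with less than the maximal exponent. We find an explicit $N^*$ such that the full-data error probability is attained asymptotically if and only if $N/N^*\to\infty$. Below $N^*$ the optimal error probability forms a staircase. For fixed $k\ge1$ and $N^*n^{-k}\ll N\ll N^*n^{1-k}$, it is asymptotically that of a statistician who knows the input except for $k$ inverted symbols in unknown positions.

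## § 1. Introduction and main results

**1. Statement of the problem.** We use the setting of [1, 2]. A block $x\in E^n=\{0,1\}^n$ is sent over BSC$(p)$. The statistician receives $y=x+z$, where $z$ has independent Bernoulli$(p)$ coordinates. The hypotheses are $H_0:p=p_0$ and $H_1:p=p_1$, with $p_0\ne p_1$ in $(0,1/2)$.

A helper fixes a partition of $E^n$ into at most $N$ parts $X_i$ and reports which part contains $x$. The statistician decides from $y$ and this report. Unlike [1], we allow the decision to be randomized. Both error probabilities are maximized over $x$. Let $\beta_n(N)$ be the least error probability of the second kind, over all partitions and decisions whose error probability of the first kind is at most $\alpha_n$.

The critical rate $R_{\rm crit}$ of [1] is the least rate at which $\beta_n(2^{Rn})$ has the same exponent as for a known input. Equal exponents still allow the two probabilities to differ by a factor $2^{o(n)}$. We ask how many bits keep their ratio close to $1$, and what happens when a few of these bits are withheld.

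Logarithms $\log$ are binary, $h$ is the binary entropy and $D(\cdot\|\cdot)$ is the binary divergence. We write $d(x,y)$ for the Hamming distance and $|z|$ for the weight. Put $p_-=\min(p_0,p_1)$, $p_+=\max(p_0,p_1)$, and $q=1-p$ with the same subscripts. The symbols $H_\pm$, $\mathbf P_\pm$ and $\mathbf P_i$ refer to the corresponding values of $p$. Throughout we assume
$$
\limsup_{n\to\infty}\alpha_n<1,\qquad -\frac1n\log\alpha_n\to\gamma,\qquad 0\le\gamma<D(p_1\|p_0). \tag{1}
$$

**2. Known and almost known input block.** Fix $k\ge0$. Suppose the statistician is given $x+e$, where $e$ is a uniformly random word of weight $k$. Then $T_k=|z+e|$ is a sufficient statistic, with law ${\rm Bin}(n-k,p)*{\rm Bin}(k,q)$. Let $\beta_n^{(k)}$ be the least error probability of the second kind at level $\alpha_n$ in this experiment. In particular, $\beta_n^{(0)}$ corresponds to full data.

If $J$ is the overlap of $e$ with a fixed word of weight $d$, then
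$$
\mathbf P_p\{T_k=d\}=\mathbf P_p\{T_0=d\}\,\mathbf E\,(q/p)^{2J-k}. \tag{2}
$$
The last factor is bounded away from $0$ and $\infty$, and it changes by $O(1/n)$ when $d$ increases by $1$. So for large $n$ the likelihood ratio is monotone. The optimal test therefore chooses $H_-$ when $T_k+U<t_k$, where $U$ is uniform on $(0,1)$ and $t_k$ is a real threshold. Since $T_k$ and $T_0$ can be coupled to differ by at most $k$, we have $|t_k-t_0|\le k$.

Put $t=\lfloor t_0\rfloor$. By (1) and standard binomial tail estimates,
$$
t/n\to\tau\in[p_-,p_+],\qquad D(\tau\|p_0)=\gamma,\qquad\tau\ne p_1,\qquad t\le np_++O(\sqrt n). \tag{3}
$$
Because $\tau\ne p_1$, the relevant tail under $H_1$ decays geometrically. Hence, for $d=t+O(1)$,
$$
\mathbf P_i\{T_k=d\}\asymp\mathbf P_i\{T_0=t\},\qquad \beta_n^{(k)}\asymp\mathbf P_1\{T_0=t\}. \tag{4}
$$

To compare different values of $k$, define
$$
\ell_i=\ln\frac{p_i(1-\tau)}{q_i\tau},\qquad \chi(\ell)=\frac1\ell\ln\big[\tau e^{\ell}+(1-\tau)e^{-\ell}\big],\qquad \Lambda=\ell_1[\chi(\ell_1)-\chi(\ell_0)],
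$$
with $\chi(0)=2\tau-1$.

**Proposition 1.** *We have $\Lambda>0$. There is $C_0$, independent of $k$, such that for each fixed $k\ge0$*
$$
\limsup_{n\to\infty}\left|\ln\frac{\beta_n^{(k)}}{\beta_n^{(0)}}-\Lambda k\right|\le C_0,\qquad \liminf_{n\to\infty}\frac{\beta_n^{(k+1)}}{\beta_n^{(k)}}>1 .
$$

**3. Unknown input block and the critical number of messages.** Put
$$
N^*=p_+^{-t}\,q_+^{-(n-t)} .
$$
This is the reciprocal of the probability of one noise pattern of threshold weight under the noisier hypothesis. For a fixed level $\alpha_n=\alpha$, the Berry–Esseen theorem gives
$$
\log N^*=n[h(p_0)+D(p_0\|p_+)]+{\rm sign}(p_1-p_0)\sqrt{np_0q_0}\;\Phi^{-1}(1-\alpha)\log\frac{q_+}{p_+}+O(1),
$$
where $\Phi$ is the standard normal distribution function. Our main results are the following two theorems.

**Theorem 1.** *Assume (1). There are $c,C>0$ such that for large $n$*
$$
\frac{\beta_n(N)}{\beta_n^{(0)}}\le1+C\,\frac{N^*}N\quad\text{if } N\ge CN^*,\qquad
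\frac{\beta_n(N)}{\beta_n^{(0)}}\ge1+c\min\Big\{1,\frac{N^*}N\Big\}\quad\text{if } N\le2^{n^{1/3}}N^* .
$$
*In particular, $\beta_n(N)/\beta_n^{(0)}\to1$ if and only if $N/N^*\to\infty$.*

**Theorem 2.** *Assume (1) and fix $k\ge1$. If $Nn^k/N^*\to\infty$, then $\limsup\beta_n(N)/\beta_n^{(k)}\le1$. If $Nn^{k-1}/N^*\to0$, then $\liminf\beta_n(N)/\beta_n^{(k)}\ge1$. Thus*
$$
\beta_n(N)=(1+o(1))\,\beta_n^{(k)}\qquad\text{for}\quad N^*n^{-k}\ll N\ll N^*n^{1-k}.
$$

Together with Proposition 1 this gives

**Corollary.** *Under (1), the ratio $\beta_n(N)/\beta_n^{(0)}$ is bounded if and only if $\log N\ge\log N^*-O(\log n)$.*

So the error probability jumps by a constant factor as $\log N$ passes through a bounded window around $\log N^*$. The next $\log n$ bits can then be withheld at no further cost, another jump follows, and so on. For example, if $p_0=0.1$, $p_1=0.2$ and $\gamma=0$, the factor per step averages $e^\Lambda\approx1.196$ over many steps.

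*Remark 1.* The lower bounds are proved for errors averaged over a uniform input. Hence both theorems also hold for the doubly symmetric binary source in the formulation of Ahlswede and Csiszár [3].

*Remark 2.* The rate $\lim n^{-1}\log N^*=h(\tau)+D(\tau\|p_+)$ is known to suffice for preserving the exponent [2]; see also [1, § 2] and [5]. For $\gamma=0$, its necessity was proved in [1] when $p_1$ is sufficiently small relative to $p_0$. For all $p_1<p_0$, necessity follows from [5, Proposition 2] and the recent general converse in [7, Theorem 5], which its authors credit to an independent work. Exponents of the optimal detector are studied in [6], and finer asymptotics at zero rate in [8]. We know of no earlier lower bound near the critical rate that is accurate to a constant factor. Our theorems concern bounded losses and do not themselves determine $R_{\rm crit}$. They also leave open the exact constant inside each jump.

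*Remark 3.* Our upper bound is the quantize-and-bin scheme of [4], with Hamming codes as quantizers. Lemma 2 adapts the averaging argument behind the Elias bound. Revealing coordinates in random order, as in § 5, is borrowed from the pinning method [11]. Lemma 6 is a known variant of the Erdős–Rado sunflower lemma [9, 10].

In § 2 we prove the upper bounds. In § 3 we reduce the lower bounds to a formula for a single code. Theorem 1 is proved in § 4. In § 5 we show that a code with large minimum distance and bounded loss must be small, and in § 6 we deduce Theorem 2. The Appendix contains the proof of Proposition 1 and one entropy estimate.

Below, $n$ is large. Positive constants $c,C$ may change from line to line and may depend on $p_0,p_1$, $(\alpha_n)$ and $k$. We put
$$
\sigma=\binom nt,\qquad \kappa=\frac{q_-}{p_-},\qquad\lambda=\ln\frac{p_+q_-}{p_-q_+}>0 .
$$
Note that $\mathbf P_+\{T_0=t\}=\sigma/N^*$.

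## § 2. Upper bound for $\beta_n(N)$

The upper bounds in both theorems follow from the next statement.

**Proposition 2.** *Fix $k\ge0$. If $\varepsilon=N^*/(Nn^k)\le1/C$, then $\beta_n(N)\le(1+C\varepsilon)\beta_n^{(k)}$.*

*Proof.* For $k\ge1$, let $m$ be the largest power of $2$ with $km\le n$, and choose $k$ disjoint blocks of $m$ positions. Label the positions of each block by the elements of $\mathbb F_2^{\log m}$. The syndrome of a block is the sum of the labels of its ones. Let $V$ be the space of words whose $k$ syndromes all vanish.

For each $x$ there is a unique word $e$, with a single one in each block and none elsewhere, such that $u=x+e\in V$. A nontrivial character of a syndrome is a parity of $m/2$ coordinates. Under $\mathbf P_+$, each value of a syndrome therefore has probability at most $[1+m(1-2p_+)^{m/2}]/m\le2/m$. Thus every coset of $V$ has probability at most $Cn^{-k}$. For $k=0$ take $V=E^n$ and $e=0$.

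The helper sends $Gu$, where $G$ is a binary matrix with $\lfloor\log N\rfloor$ rows. The statistician computes the distance $T'$ from $y$ to the set $\{u'\in V:Gu'=Gu\}$, and chooses $H_-$ if $T'+U<t'$. Here $t'\in[t_k-1,t_k]$ is specified below.

We have $T'\le|z+e|$, and $|z+e|$ has the law of $T_k$ for every $x$. So under $H_-$ this test errs no more often than the threshold test based on $T_k$.

Under $H_+$, an additional error requires $z+e\in B_G$. Here $B_G$ is the union of the sets $v+B$ over nonzero $v\in V\cap\ker G$, and $B$ is the ball of radius $t_k$ about $0$. For every $e$, this event has probability at most $\kappa^k\mathbf P_+\{z\in B_G\}$. Since $\tau<1/2$, we have $|B|\le C\sigma$. Averaging over a uniform $G$ gives
$$
\mathbf E_G\mathbf P_+\{z\in B_G\}\le\frac2N\sum_{b\in B}\mathbf P_+\{z\in b+V\}\le\frac{C\sigma}{Nn^k}=C\varepsilon\,\mathbf P_+\{T_0=t\}.
$$
Fix a matrix that satisfies this bound.

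If $H_+=H_1$, take $t'=t_k$ and apply (4). If $H_+=H_0$, take $t'=t_k-C'\varepsilon$. By (4), a large enough $C'$ restores the level $\alpha_n$, and the error of the second kind increases by $O(\varepsilon\beta_n^{(k)})$. $\square$

## § 3. General formula for the loss of a code

Fix $k\ge0$. Put $w_+=N^*$, and choose $w_-$ so that $w_\pm\mathbf P_\pm\{T_k=\lfloor t_k\rfloor\}$ are equal. The optimal test of § 1 then minimizes the weighted sum of errors in the experiment $T_k$. Define
$$
f_\pm(d)=w_\pm p_\pm^dq_\pm^{n-d},\qquad f=f_-+f_+ .
$$
By (2), $f_-(d)/f_+(d)=e^{\lambda(\theta-d)}$ for some real $\theta=t+O(1)$. Hence $f_\pm(d)\asymp1$ for $d=t+O(1)$.

For a code $A\subseteq E^n$ put
$$
F_\pm(A,y)=\sum_{x\in A}f_\pm(d(x,y)),\qquad S(A,y)=F_-(A,y)+F_+(A,y),
$$
$$
a(A,y)=\sum_{x\in A}(f_--f_+)^+(d(x,y)),\qquad b(A,y)=\sum_{x\in A}(f_+-f_-)^+(d(x,y)).
$$
Changing one coordinate of $y$ changes $F_\pm$ and $S$ by a factor at most $\kappa$. The *loss* of $A$ is
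$$
\Delta(A)=\frac1{\sigma|A|}\sum_y\min\{a(A,y),b(A,y)\}. \tag{5}
$$
Let $\Delta_k$ be the loss of a sphere of radius $k$; in particular, $\Delta_0=0$. For a partition put $\bar\Delta=2^{-n}\sum_i|X_i|\Delta(X_i)$. By (5), refining the partition cannot increase $\bar\Delta$.

**Lemma 1.** *There is $c_n\asymp1$ such that, for any partition and any decision of level $\alpha_n$, the error probability of the second kind is at least $\beta_n^{(k)}[1+c_n(\bar\Delta-\Delta_k)]$.*

*Proof.* We have
$$
\min\{F_-,F_+\}=\sum_{x\in A}\min\{f_-,f_+\}(d(x,y))+\min\{a,b\}.
$$
So for an input uniform on $A$, the least weighted sum of errors is $R_0+\sigma\Delta(A)$, where $R_0$ is its value for a known input.

Write $w_0,w_1$ for the weights of $H_0,H_1$. A decision of level $\alpha_n$ with second error $\beta$ satisfies $w_0\alpha_n+w_1\beta\ge R_0+\sigma\bar\Delta$. On the other hand, $w_0\alpha_n+w_1\beta_n^{(k)}=R_0+\sigma\Delta_k$. Subtract, and use $w_1\beta_n^{(k)}\asymp\sigma$, which follows from (4). $\square$

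We now fix notation for a code $\mathcal C$. Put $s=\lfloor\theta-1/2\rfloor$. Let $X$ be uniform on $\mathcal C$, and let $Y$ be uniform on the sphere of radius $s$ about $X$. The symbols $\Pr$ and $\mathbf E$ refer to this law. Put
$$
\pi(x|y)=\frac{f(d(x,y))}{S(\mathcal C,y)},\qquad\mu=\mu(\mathcal C)=\frac{|\mathcal C|N^*}{2^n}.
$$
Two elementary bounds will be used:
$$
|f_--f_+|(d)\ge cf(d)\quad\text{if }|d-\theta|\ge\tfrac12,\qquad\quad f(d)\ge c\Big(\frac\tau{1-\tau}\Big)^{d-s}\quad\text{for all }d. \tag{6}
$$
For the second, recall that $p_-\le\tau\le p_+$, and use $f_+$ for $d\ge s$ and $f_-$ for $d\le s$.

## § 4. Lower bound for $\beta_n(N)$: pairs of codewords

We first show that the wrong codewords always carry some posterior mass.

**Lemma 2.** *If $\mu\ge2^{-2n^{1/3}}$, then $\Pr\{1/\pi(X|Y)\ge1+c\mu\}>1/2$.*

*Proof.* Let $\mathcal G$ be the set of pairs $(x,y)$ with $x\in\mathcal C$, $d(x,y)=s$ and
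$$
\sum_{x'\in\mathcal C\setminus\{x\}}f_+(d(x',y))\le\varepsilon\mu .
$$
Since $f(s)\asymp1$, it suffices to show that $\Pr(\mathcal G)\ge1/2$ forces $\varepsilon\ge c$. Let $\bar g_x$ be the uniform distribution on the sphere of radius $s$ about $x$, and put $g_x(y)=\bar g_x(y)\mathbf 1\{(x,y)\in\mathcal G\}$.

Let $K_v$ be the transition matrix, over time $v$, of the walk in which each coordinate flips at rate $1$. It is the matrix of BSC$((1-e^{-2v})/2)$. Let $v_1$ and $v_0$ be the times corresponding to the crossover probabilities $p_+$ and $\tau_0=\min\{s/n,p_+\}-n^{-1/2}$.

Let $\zeta$ be the first time at which the walk reaches distance $s$ from its starting point. By (3),
$$
\mathbf P\{\zeta\le v_0\}\ge\mathbf P\{{\rm Bin}(n,\tau_0)\ge s\}\ge c_0>0 .
$$
By symmetry, the point reached is uniform on the sphere and independent of $\zeta$. The strong Markov property gives
$$
f_+(d(x',y))=N^*K_{v_1}(x',y)\ge N^*\,\mathbf E_\zeta\big[\mathbf 1\{\zeta\le v_0\}(K_{v_1-\zeta}\,g_{x'})(y)\big].
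$$
Multiply by $g_x(y)$, and sum over $y$ and over $x\ne x'$. With $v_*=v_1-v_0$ we get
$$
\varepsilon\mu|\mathcal C|\ge c_0N^*\min_{v_*\le v\le v_1}\sum_{x\ne x'}\langle g_x,K_vg_{x'}\rangle. \tag{7}
$$

In the Appendix we find $\rho<1/2$ with two properties:

- $\binom n{\lceil\rho n\rceil}\ge N^*e^{c\sqrt n}$;
- uniformly in $v\in[v_*,v_1]$, the distribution $K_{v/2}\bar g_x$ gives mass $1-o(1)$ to the words $y$ with $\rho n\le d(x,y)\le n/2$.

Let $\varphi_x$ be the restriction of $K_{v/2}g_x$ to these words. Then $\langle g_x,K_vg_{x'}\rangle\ge\langle\varphi_x,\varphi_{x'}\rangle$. The function $\sum_x\varphi_x$ has total mass at least $(1/2-o(1))|\mathcal C|$. By the Cauchy–Schwarz inequality,
$$
\sum_{x,x'}\langle\varphi_x,\varphi_{x'}\rangle\ge(1/4-o(1))|\mathcal C|^22^{-n}.
$$
The distribution $K_{v/2}\bar g_x$ is constant on spheres about $x$, so $\varphi_x\le e^{-c\sqrt n}/N^*$. The diagonal terms thus total at most $|\mathcal C|e^{-c\sqrt n}/N^*$, which is $o(|\mathcal C|^22^{-n})$ by the assumption on $\mu$. The minimum in (7) is therefore at least $|\mathcal C|^22^{-n}/5$, and $\varepsilon\ge c_0/5$. $\square$

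**Lemma 3.** *If all distances in $\mathcal C$ are even, then $\mathbf E[1-\pi(X|Y)]\le C\Delta(\mathcal C)$.*

*Proof.* Define the symmetric function
$$
\Gamma(d,d')=\frac1{\sigma|\mathcal C|}\sum\frac{f(d)f(d')}{S(\mathcal C,y)},
$$
where the sum is over triples $(x,x',y)$ with distinct $x,x'\in\mathcal C$, $d(x,y)=d$ and $d(x',y)=d'$. Then $\mathbf E[1-\pi(X|Y)]\asymp\sum_{d'}\Gamma(s,d')$, and only $d'\equiv s\pmod2$ contributes.

Since $ab/S\le\min\{a,b\}$, the first bound in (6) gives
$$
\sum_{d\le s,\ d'\ge s+2}\Gamma(d,d')\le C\Delta(\mathcal C). \tag{8}
$$
This covers $d'\ge s+2$. In the other cases we change two coordinates of $y$, which changes a summand by a bounded factor.

If $d'\le s-2$, change two coordinates in which $y$ agrees with $x$. There are $\binom{n-s}2$ choices, and each resulting triple arises in at most $\binom{s+2}2\le\binom{n-s}2$ ways. Thus $\sum_{d'\le s-2}\Gamma(s,d')\le C\sum_{d'\le s}\Gamma(s+2,d')$.

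If $d'=s$, write $d(x,x')=2j$. Change one coordinate in which $y$ agrees with $x$ only, and one in which it agrees with both words. There are $j(n-s-j)$ choices. Each result arises in at most $(j+1)(s-j+1)\le2j(n-s-j)$ ways. Thus $\Gamma(s,s)\le C\,\Gamma(s+2,s)$.

Now apply (8) again. $\square$

*Proof of Theorem 1.* The upper bound is Proposition 2 with $k=0$. For the lower bound, split each part by the parity of the weight. This gives at most $2N$ codes with even distances. Those of size at least $2^n/(4N)$ cover at least half of $E^n$, and they have $\mu\ge N^*/(4N)$. By Lemmas 2 and 3, each of them has loss at least $c\min\{1,N^*/N\}$. Apply Lemma 1 with $k=0$. $\square$

## § 5. Codes with large minimum distance

Pairs of codewords show only that the loss is positive. For Theorem 2 we need to know that it becomes arbitrarily large when many distant codewords compete.

**Lemma 4.** *For every $K$ there are $d_0$ and $B$ with the following property. For large $n$, every code with minimum distance at least $d_0$ and $\Delta(\mathcal C)\le K$ has $\mu(\mathcal C)\le B$.*

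*Proof.* By Lemma 2, it suffices to find $d_0$ and $\delta>0$ such that $\Pr\{\pi(X|Y)\ge\delta\}\ge1/2$. In this proof constants may depend on $K$.

Let $\omega$ be a uniformly random ordering of the coordinates, independent of $(X,Y)$. The nonempty subcodes with prescribed values on an initial segment of $\omega$ are the nodes of a tree. Its root is $\mathcal C$ and its leaves are the codewords. For a node $A$ put
$$
L(A,y)=\ln\frac{F_-(A,y)}{F_+(A,y)} .
$$
For $x\in A$, let $\pi_i(A)=\pi_i(A,x,y)$ be the share of $S(A,y)$ carried by the words of $A$ whose $i$-th coordinate equals $x_i$. We write $\pi(A)$ when $i$ is the coordinate revealed next, and put $\pi(A)=1$ at a leaf. Then $\pi(x|y)=\prod_{A\ni x}\pi(A)$.

Changing one coordinate of $y$ moves $L$ by at most $2\ln\kappa$ and changes each share by a factor at most $\kappa^2$.

**Step 1. The likelihood ratios on the path are bounded.** Call $(x,y)$ *misled* if $|d(x,y)-\theta|\ge1/2$ and some node $A\ni x$ has $L(A,y)\,(\theta-d(x,y))\le0$.

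For fixed $y$, the maximal nodes with $L\le0$ are disjoint, and each has $a\le b$. So the sum of their values of $a$ is at most $\min\{a(\mathcal C,y),b(\mathcal C,y)\}$. The same holds for the values of $b$ at the maximal nodes with $L\ge0$. By (6), for every $\omega$,
$$
\frac1{\sigma|\mathcal C|}\sum_{(x,y)\text{ misled}}f(d(x,y))\le C. \tag{9}
$$

Let $L_0=2(J_1+1)\ln\kappa$ for an integer $J_1$. Suppose some $A\ni X$ has $L(A,Y)<-L_0$. For $1\le j\le J_1$, move $Y$ towards $X$ in $j$ random coordinates. The result is uniform on the sphere of radius $s-j$, and it is misled. If instead $L(A,Y)>L_0$, move away from $X$ in $j$ coordinates, for $2\le j\le J_1+1$.

By (6), each of these spheres satisfies $\binom ndf(d)\ge c\sigma$ for large $n$, with $c$ independent of $J_1$. By (9), both events have probability at most $C/J_1$.

Call a node *balanced* if $|L(A,y)|\le L_0$. Fix $J_1$ so that all nodes containing $X$ are balanced with probability at least $9/10$.

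**Step 2. The path has few unlikely turns.** We claim that
$$
\mathbf E\sum_{A\ni X,\ A\text{ balanced}}[1-\pi(A)]\le C_1. \tag{10}
$$
Put $Q=F_-F_+/S$ and $u=F_-/S$. If $A$ has two children $A_0,A_1$, then
$$
\Theta(A,y):=Q(A,y)-Q(A_0,y)-Q(A_1,y)=\frac{S_0S_1}{S}(u_0-u_1)^2,
$$
where the subscripts refer to the children. Sum over the tree. We have $Q\le\min\{F_-,F_+\}$ at the root, and $\min\{f_-,f_+\}-f_-f_+/f\le\min\{f_-,f_+\}e^{-\lambda|d-\theta|}$ at the leaves. Hence
$$
\frac1{\sigma|\mathcal C|}\sum_{y,A}\Theta(A,y)\le K+\frac1\sigma\sum_d\binom nd\min\{f_-,f_+\}(d)\,e^{-\lambda|d-\theta|}\le C .
$$
The last inequality holds because $p_-\le\tau\le p_+$: each step away from $\theta$ multiplies $\binom nd\min\{f_-,f_+\}$ by at most $1+o(1)$.

Let $A$ be balanced at $y$, and let $y'$ differ from $y$ in the coordinate that splits $A$. Passing from $y$ to $y'$ changes $L(A_0)-L(A_1)$ by exactly $\pm2\lambda$. So at one of these two words, $|L(A_0)-L(A_1)|\ge\lambda$. At that word $L(A)$ is bounded and lies between $L(A_0)$ and $L(A_1)$, whence $|u_0-u_1|\ge c$. Consequently
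$$
\sum_{x\in A}f(d(x,y))[1-\pi(A,x,y)]=\frac{2S_0S_1}S\le C[\Theta(A,y)+\Theta(A,y')].
$$
Summing and keeping only the terms with $d(x,y)=s$ proves (10).

Call $(x,y,\omega)$ *good* if all nodes containing $x$ are balanced and $\sum_{A\ni x}[1-\pi(A)]\le Z:=10C_1$. This has probability at least $4/5$. If a triple is good and all $\pi(A)\ge\varepsilon$, then $\pi(x|y)\ge e^{-Z/\varepsilon}$. It therefore remains to choose $d_0$ and $\varepsilon\le1/2$ so that
$$
\Pr\{\text{good, and }\pi(A)<\varepsilon\text{ for some }A\ni X\}\le3/10. \tag{11}
$$
We shall choose an integer $J$, then $d_0\ge J$, then $\varepsilon$. The constants $c,C$ below do not depend on these three.

**Step 3. A very unlikely turn comes with many unlikely coordinates.** For distinct codewords $x,x'$, let $A=A(x,x')$ be their last common node, and put
$$
W=W(x,x',y,\omega)=\frac{f_-(d(x',y))}{F_-(A,y)}+\frac{f_+(d(x',y))}{F_+(A,y)} .
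$$
For a given $A\ni x$, the sum of $W$ over all $x'$ with $A(x,x')=A$ lies between $1-\pi(A)$ and $2$. If $A$ is balanced, it is at most $C[1-\pi(A)]$.

Let $I$ be the set of the first $d_0$ coordinates, in the order $\omega$, in which $x$ and $x'$ differ. The first of them, $i_1$, splits $A$. Call $i\in I$ *rare* if $\pi_i(A)<\varepsilon$. The probability in (11) is at most
$$
2\,\mathbf E\sum_{x'\ne X}W\,\mathbf 1\{\text{good, }i_1\text{ rare}\}=2(\Sigma_1+\Sigma_2).
$$
Here $\Sigma_1$ collects the terms with fewer than $J$ rare coordinates, and $\Sigma_2$ collects the others.

To bound $\Sigma_1$, replace the condition "good" by "$A$ is balanced". Permuting the elements of $I$ among their places in $\omega$ preserves the law of $\omega$. It also preserves $A$, $W$ and the set of rare coordinates. After a random such permutation, $i_1$ is uniform on $I$. By (10),
$$
\Sigma_1\le CJ/d_0. \tag{12}
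$$

**Step 4. Many unlikely coordinates create many misled pairs.** Fix $x,x',\omega$. Let $I'$ consist of those $i\in I$ that are rare for at least one word agreeing with $y$ outside $I$. This set depends only on the coordinates of $y$ outside $I$.

If $|I'|\ge J$, let $I''$ be its first $J$ elements, and consider the subcube obtained by varying $y$ on $I''$. These subcubes partition the set of words with $|I'|\ge J$. Call a subcube *active* if it contains a word $y^\circ$ such that $d(x,y^\circ)=s$, the triple $(x,y^\circ,\omega)$ is good, and $i_1$ is rare. Every term of $\Sigma_2$ lies in an active subcube.

Throughout an active subcube we have
$$
\pi_i(A)\le\varepsilon\kappa^{2d_0}\quad\text{for }i\in I''\cup\{i_1\},\qquad |L(A,y)|\le L_0+2J\ln\kappa .
$$
Let $A'$ be the set of words of $A$ that differ from $x$ in every coordinate of $I''$. It contains $x'$. If $\varepsilon$ is small in terms of $J$ and $d_0$, the displayed bounds give
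$$
F_\pm(A',y)\le F_\pm(A,y)\le2F_\pm(A',y).
$$
When $y$ varies in the subcube, its distances to all words of $A'$ change by the same amount, which is opposite to the change in $d(x,y)$. It follows that $W$ varies by a factor at most $2$, and that
$$
\big|L(A,y)-\lambda\,(d(x,y)-s)\big|\le L_0+2\ln2 .
$$
So $(x,y)$ is misled whenever $|d(x,y)-s|\ge J_0$, where $J_0$ depends only on $L_0$ and $\lambda$.

The subcube has $\binom J{j}$ words at distance $s$ from $x$, for some $j$. Let $\xi\sim{\rm Bin}(J,\tau)$. By (6), for large $J$,
$$
\sum_{y\text{ misled}}f(d(x,y))\ge c\binom Jj\frac{\mathbf P\{|\xi-j|\ge J_0\}}{\mathbf P\{\xi=j\}}\ge c\sqrt J\binom Jj .
$$
Hence, within each active subcube,
$$
\sum_{y:\,d(x,y)=s}W\le\frac C{\sqrt J}\sum_{y\text{ misled}}f(d(x,y))\,W. \tag{13}
$$

We must check that no misled pair is counted too often. Fix $x,y,\omega$, and consider all $x'$ for which $y$ lies in an active subcube. Each corresponding node $A(x,x')$ has $\pi(A)\le\varepsilon\kappa^{2d_0}$ at $y$. If there is any such $x'$, then $y$ is within distance $J$ of a word $y^\circ$ with $(x,y^\circ,\omega)$ good. At $y^\circ$, all these nodes have $\pi(A)\le\varepsilon\kappa^{2d_0+2J}\le1/2$ for small $\varepsilon$. So there are at most $2Z$ such nodes, and the sum of $W$ over these $x'$ is at most $4Z$.

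Summing (13) and applying (9) gives $\Sigma_2\le C/\sqrt J$. Together with (12), this yields (11) for suitable $J$, $d_0$ and $\varepsilon$. $\square$

## § 6. Lower bound for $\beta_n(N)$: combinatorics

Fix $k\ge1$ and $d_0\ge k$. An *$M$-flower* is a code $\{u+e_1,\dots,u+e_M\}$ in which the words $e_j$ have disjoint supports and a common weight $w$, with $k\le w\le d_0$.

**Lemma 5.** *The sequence $\Delta_k$ is bounded in $n$. For fixed $M$, every $M$-flower has loss at least $\Delta_k-C(M^{-1/2}+n^{-1/2})$, where $C$ may depend on $d_0$ but not on $M$.*

*Proof.* Take $u=0$. Let $A$ be the flower and $A_w$ the whole sphere of radius $w$. For either code, only words with $\big||y|-\theta\big|\le w$ contribute to (5). They fill a bounded number of spheres, each of size $O(\sigma)$, and on them the summands of $a$ and $b$ are bounded. This proves the first assertion.

Let $y$ be uniform on one of these spheres. Then $a(A,y)/M$ is an average of $M$ bounded variables with common mean $a(A_w,y)/|A_w|$. They depend on disjoint sets of $w$ coordinates, so their covariances are $O(1/n)$. The same holds for $b$. Therefore
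$$
|\Delta(A)-\Delta_w|\le C(M^{-1/2}+n^{-1/2}). \tag{14}
$$

The sphere $A_w$ contains an $M$-flower $\tilde A$ whose centre has weight $w-k$ and whose words $e_j$ have weight $k$. Average $\tilde A$ over all permutations of the coordinates. Concavity of the minimum in (5) gives $\Delta_w\ge\Delta(\tilde A)$. Now apply (14) to $\tilde A$. $\square$

**Lemma 6.** *A code containing no $M$-flower can be split into at most $C(M,d_0)\,n^{k-1}$ codes with minimum distance at least $d_0$.*

*Proof.* We claim that any family of more than $j!\,M^jn^{k-1}$ subsets of $\{1,\dots,n\}$, each of size $j$, contains $M$ sets that consist of a common core and disjoint remainders of size at least $k$.

For $j<k$ there is no such family. For $j\ge k$, we are done if $M$ members are disjoint. Otherwise the union of a maximal disjoint subfamily has fewer than $jM$ points and meets every member. Some point then lies in more than $(j-1)!\,M^{j-1}n^{k-1}$ members. Delete it from them and use induction on $j$.

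For a codeword $x$ and each $j<d_0$, apply the claim to the supports of the words $x+x'$ of weight $j$, where $x'$ runs over the code. It shows that $x$ has $O(n^{k-1})$ codewords at distance less than $d_0$. Greedy colouring gives the required splitting. $\square$

*Proof of Theorem 2.* The upper bound is Proposition 2. Suppose now that $Nn^{k-1}/N^*\to0$. Choose $K\ge\sup_n\Delta_k$, and take $d_0\ge k$ and $B$ from Lemma 4. Fix $M$.

From each part $X_i$, remove $M$-flowers one at a time for as long as possible. Split the remainder by Lemma 6. This refines the partition into flowers and $O(Nn^{k-1})=o(N^*)$ codes with minimum distance at least $d_0$.

Among the latter codes, those with $\mu\le B$ have at most $B2^n/N^*$ words each, so together they cover a fraction $o(1)$ of $E^n$. By Lemma 4, all the others have loss greater than $K\ge\Delta_k$. Lemma 5 applies to the flowers. Since refinement cannot increase $\bar\Delta$, the original partition satisfies
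$$
\bar\Delta\ge\Delta_k-CM^{-1/2}-o(1).
$$
Apply Lemma 1, and let $n\to\infty$ and then $M\to\infty$. $\square$

## APPENDIX

**1. The radius $\rho$ in Lemma 2.** By (3), $v_*\asymp n^{-1/2}+|p_+-s/n|$. Under $K_{v/2}\bar g_x$, the distance from $x$ has variance at most $nv/2$ and mean $n\rho(v)$, where
$$
1-2\rho(v)=(1-2s/n)e^{-v}.
$$
Put $\rho=\rho((1-\eta)v_*)$ for a small fixed $\eta>0$. For $v\in[v_*,v_1]$ we have $\rho+c\eta v\le\rho(v)\le1/2-c$. Since $nv\ge c\sqrt n$, Chebyshev's inequality gives the second property required in Lemma 2.

For the first property, use $\binom n{\lceil\rho n\rceil}\ge2^{nh(\rho)}/(n+1)$ and
$$
n^{-1}\log N^*=h(s/n)+D(s/n\|p_+)+O(1/n).
$$
If $\tau=p_+$, then $v_*\to0$. In this case $h(\rho)-h(s/n)\ge cv_*$, while the divergence is $O(v_*^2)$, and the property follows.

If $\tau<p_+$, put $a_1=1-2\tau$ and $b_1=1-2p_+<a_1$. Then $1-2\rho(v_*)\to\sqrt{a_1b_1}$. Taking $\eta$ small, it suffices to prove
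$$
1-h\Big(\frac{1-\sqrt{a_1b_1}}2\Big)<1+\tau\log p_++(1-\tau)\log q_+ .
$$
Regard both sides as functions of $a_1\in[b_1,1]$. The right side is linear. The left side equals $(\ln2)^{-1}\sum_{j\ge1}(a_1b_1)^j/[2j(2j-1)]$, so it is convex. The two sides agree at $a_1=b_1$. At $a_1=1$, strict concavity of the logarithm gives
$$
\sum_\pm\frac{1\pm\sqrt{b_1}}2\log(1\pm\sqrt{b_1})<\log(1+b_1),
$$
which is the required inequality at that endpoint. Hence it holds on all of $(b_1,1]$.

**2. Proof of Proposition 1.** The function $\ell\chi(\ell)$ is strictly convex and vanishes at $0$, so $\chi$ is strictly increasing. Also $\ell_1\ne0$ and $\ell_0\ell_1\le0$. Hence $\Lambda>0$.

For bounded $j$ we have $\mathbf P_i\{T_0=t+j\}/\mathbf P_i\{T_0=t\}\to e^{\ell_ij}$. Given $T_0=t+j$, the difference $T_k-T_0$ converges in law to a sum $\xi$ of $k$ independent variables, each equal to $-1$ with probability $\tau$ and to $+1$ otherwise. Note that $\mathbf Ee^{-\ell\xi}=e^{k\ell\chi(\ell)}$. Put
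$$
I(v)=\int_0^ve^{\ell_0\lfloor u\rfloor}\,du,\qquad \tilde I(v)=\frac{e^{\ell_0v}-1}{e^{\ell_0}-1},
$$
with $\tilde I(v)=v$ if $\ell_0=0$. Both functions are increasing, and they agree at the integers.

The tests based on $T_k$ and $T_0$ have the same level, so
$$
\mathbf E\,I(t_k-t-\xi)=I(t_0-t)+o(1).
$$
Moreover $\mathbf E\,\tilde I(v-\xi)=\tilde I(v+k\chi(\ell_0))$. Since $\tilde I(v-1)\le I(v)\le\tilde I(v+1)$, it follows that $|t_k-t+k\chi(\ell_0)|\le3$ for large $n$. Summing the geometric tail under $H_1$ gives
$$
\frac{\beta_n^{(k)}}{\mathbf P_1\{T_0=t\}}\asymp\mathbf E\,e^{\ell_1(t_k-t-\xi)}\asymp e^{\Lambda k}
$$
for large $n$, with constants independent of $k$. This proves the first estimate.

For the second, start from $T_k=d$ and flip one more random coordinate: pass to $d-1$ with probability $d/n$, and to $d+1$ otherwise. The result has the law of $T_{k+1}$ with probability $1-k/n$, and that of $T_{k-1}$ otherwise. Apply to it the optimal test for $T_{k+1}$. With the weights of § 3, we obtain a test based on $T_k$ whose weighted sum of errors is $w_0\alpha_n+w_1\beta_n^{(k+1)}+O(\sigma/n)$.

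Write $t_{k+1}=m+\eta$ with $m$ an integer and $0\le\eta<1$. At $T_k=m-1,\ m,\ m+1$, this test chooses $H_-$ with probabilities $\tau+(1-\tau)\eta,\ \tau,\ \tau\eta$, up to $o(1)$. So at two consecutive values its probabilities are bounded away from $0$ and $1$.

The likelihood ratio changes by a factor $e^\lambda+o(1)$ between these two values. At one of them the two weighted probabilities therefore differ by at least $c\sigma$, and the test exceeds the optimal weighted sum by at least $c\sigma$. Thus $w_1(\beta_n^{(k+1)}-\beta_n^{(k)})\ge c\sigma$. Since $w_1\beta_n^{(k)}\asymp\sigma$, the second estimate follows. $\square$

## REFERENCES

1. M. V. Burnashev, New upper bounds in the hypothesis testing problem with information constraints, *Probl. Inf. Transm.*, vol. 56, no. 2, 2020.
2. M. V. Burnashev, S. Amari, and T. S. Han, On some testing of hypotheses problems with information constraints, *Theory Probab. Appl.*, vol. 45, no. 4, 2001.
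3. R. Ahlswede and I. Csiszár, Hypothesis testing with communication constraints, *IEEE Trans. Inform. Theory*, vol. 32, no. 4, pp. 533–542, 1986.
4. H. Shimokawa, T. S. Han, and S. Amari, Error bound of hypothesis testing with data compression, *Proc. IEEE Int. Symp. Inform. Theory*, p. 114, 1994.
5. S. Watanabe, On sub-optimality of random binning for distributed hypothesis testing, *Proc. IEEE Int. Symp. Inform. Theory*, 2022; arXiv:2201.13005.
6. N. Weinberger and Y. Kochman, On the reliability function of distributed hypothesis testing under optimal detection, *IEEE Trans. Inform. Theory*, vol. 65, no. 8, pp. 4940–4965, 2019.
7. H. Wu and S. Watanabe, Distributed hypothesis testing against dependence, arXiv:2608.24403, 2026.
8. S. Watanabe, Neyman–Pearson test for zero-rate multiterminal hypothesis testing, *IEEE Trans. Inform. Theory*, vol. 64, no. 7, pp. 4923–4939, 2018.
9. P. Erdős and R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.*, vol. 35, pp. 85–90, 1960.
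10. M. Deza, P. Erdős, and P. Frankl, Intersection properties of systems of finite sets, *Proc. London Math. Soc.*, vol. 36, pp. 369–384, 1978.
11. A. Montanari, Estimating random variables from random sparse observations, *European Trans. Telecommunications*, vol. 19, pp. 385–403, 2008.
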